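# Multi-Precision Quadratic Regularization with Few Certified Evaluations: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Background

The task is to find an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$, for the problem

$$\min_{x\in\mathbb R^n} f(x),$$

starting from $x_0$ and computing in finite precision. No convexity is assumed.

**AS. 1.** *The gradient of $f$ is $L$-Lipschitz continuous, and $f\ge\kappa_{low}$ on $\mathbb R^n$.*

Write $\Delta=f(x_0)-\kappa_{low}$. The algorithms know neither $L$ nor $\Delta$.

Monnet and Rahbarnia [1, Theorems 1 and 2] show that quadratic regularization finds such a point in $O(\epsilon^{-2})$ iterations despite rounding errors, unless it stops for lack of precision. Monnet and Orban [2] develop this analysis further. Like the dynamic accuracy methods [3, 4], these algorithms need every evaluation to be *certified*, meaning that it comes with a valid error bound. They also evaluate the objective at every iteration, with an error that may have to be of order $\epsilon^2/L$. The methods of [5, 6] use no objective values, or noisy ones, but their $O(\epsilon^{-2})$ analyses rely on an exact gradient at every iteration.

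The order $L\Delta/\epsilon^2$ of the total number of evaluations is optimal in high dimension [7]. This report keeps that order and determines how many of the evaluations have to be certified. All the others use a *working gradient* $g$, which has no error model and may be arbitrarily wrong.

Let $\omega>0$ bound the error of a certified objective value. The user chooses an initial regularization parameter $\sigma_0>0$ and a scale $\Delta_0$ such that

$$\Delta_0\ge\max\{\omega,\ \epsilon^2/\sigma_0\}.\tag{1}$$

Enlarging $L$ if necessary, we take $L\ge\sigma_0$. Define

$$K=\frac{L(\Delta+\Delta_0)}{\epsilon^2},\qquad \Lambda=\log_2\frac{32L}{\sigma_0},\qquad Q_0=\Lambda^2+\log_2\Big(2+\frac{\Delta}{\Delta_0}\Big),$$

$$H_{det}=\frac{L\omega^2}{\Delta_0\epsilon^2},\qquad H_{ran}=\Big(\frac{L\omega^3}{\Delta_0^2\epsilon^2}\Big)^{1/4}.$$

All constants hidden in $O(\cdot)$ are absolute, and none has been optimized. Under the assumptions of Section 2 on the certified evaluations and on the rounding of the iterates, we prove the following.

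- **Any working gradient.** The algorithm stops after $O(K)$ evaluations, in expectation for its randomized variant. It returns an $\epsilon$-stationary point or exhibits a point where $g$ is inaccurate.
- **Accurate working gradient.** If $g$ happens to be accurate in the sense of (3), only $O(Q_0+H_{det})$ evaluations are certified. The randomized variant needs $O(Q_0+H_{ran})$ in expectation.
- **A count independent of $\epsilon$.** Suppose that $g$ is accurate and that $L,\Delta,\sigma_0,\Delta_0,\omega$ are fixed. The expected number of certified evaluations of the randomized variant stays bounded as $\epsilon\to0$. The same holds for the deterministic variant if $\omega\le\sigma_0\Delta_0/(32L)$.
- **Optimality.** Take $\sigma_0=\epsilon^2/\Delta_0$, which uses no estimate of $L$. Among algorithms with the first property, the terms $H_{det}$ and $H_{ran}$ are then optimal up to constant factors, and $Q_0=O(\log^2(2K))$.

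Several ingredients have precedents. Delaying the acceptance test goes back to the watchdog technique [8]; see also [9]. Gupta and Li [10] certify blocks of steps made with untrusted oracles. They obtain $\tilde O(\log(1/\epsilon))$ trusted gradient calls, in a stochastic setting where logarithmically many blocks reach the target accuracy. Asking for one guarantee when advice is good and another when it is arbitrary is the viewpoint of [11]. The hard functions of Section 6, and the square-root gain from random sampling, are adapted from the one-dimensional results of Chewi, Bubeck and Salim [12].

The difficulty addressed here is that an insufficient decrease has two possible causes: the steps are too long, or $g$ is wrong. The algorithm uses $g$ itself to search for evidence of the first cause, since two certified gradients suffice to verify such evidence.

## 2 Finite Precision Computations

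Throughout, $\tau=\epsilon/2$, $\theta=1/100$, and

$$\mathcal B=\{x:\ \|x-x_0\|\le 384(\Delta+\Delta_0)/\epsilon\}.$$

Lemma 2 shows that all evaluations take place in $\mathcal B$.

### 2.1 Certified Evaluations

A certified evaluation is a call to an approximate objective $\hat f$ or to an approximate gradient $G$. Typically both are computed in the highest precision available.

**AS. 2.** *For all $x\in\mathcal B$, one has $\|G(x)-\nabla f(x)\|\le\theta\max\{\|G(x)\|,\tau\}$, and*

$$|\hat f(x)-f(x)|\le\omega\quad\text{whenever}\quad\min\{f(x),\hat f(x)\}\le f(x_0)+\omega.\tag{2}$$

### 2.2 Working Gradient

The working gradient is an arbitrary map $g:\mathbb R^n\to\mathbb R^n$. It may include a cast of its argument to a lower precision, and a non-finite result is read as zero. We call $g$ *accurate at $x$* if

$$\|g(x)-\nabla f(x)\|\le\theta\max\{\|g(x)\|,\tau\}.\tag{3}$$

The relative tolerance $\theta$ is smaller than the one allowed in [1], but the algorithm is not told whether (3) holds.

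A *check* at $x$ uses one call to $G$. It *passes* if

$$\|g(x)-G(x)\|\le3\theta\max\{\|g(x)\|,\tau\}.$$

**Lemma 1.** *Let $x\in\mathcal B$. If $g$ is accurate at $x$, the check passes. If the check passes, then*

$$\|g(x)-\nabla f(x)\|\le5\theta\max\{\|g(x)\|,\tau\}.$$

*Proof.* Let $A=\max\{\|g(x)\|,\tau\}$ and $d=\|g(x)-G(x)\|$. By AS.2, $\|G(x)-\nabla f(x)\|\le\theta(A+d)$. If (3) holds, then $d\le\theta(2A+d)$, so $d\le3\theta A$. If $d\le3\theta A$, then $\|g(x)-\nabla f(x)\|\le d+\theta(A+d)\le5\theta A$. □

### 2.3 Inexact Steps

The step $-hg/\|g\|$ has length $h$ and minimizes the regularized model $g^Ts+\frac12\sigma\|s\|^2$ with $\sigma=\|g\|/h$. We write $fl(z)$ for the computed version of a point $z$.

**AS. 3.** *Every point formed by the algorithm satisfies $\|fl(z)-z\|\le\theta\min\{h,\tau/L\}$, where $h$ is the current step length. The tests of the algorithm are decided exactly.*

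This assumption concerns only vector operations, not the evaluation of $g$. With unit roundoff $u$, and barring underflow and overflow, the error in forming a point $z$ is $O(u(\|z\|+nh))$ [13]. Step lengths stay above $\tau/(32L)$, except in the randomized variant with an inaccurate $g$. In that case $j$ further halvings occur with probability at most $e^{-3j}$. The tests compare scalars or squared norms of floating point vectors, so they can be carried out without error.

## 3 Finite Precision Algorithm

Algorithm 1 proceeds in *stages*. A stage starts from the current point $y$ and takes $N$ steps $y_0=y,y_1,\dots,y_N$ with the working gradient. Write $g_t=g(y_t)$ and $r_t=\|g_t\|$. We use three notions.

- An index $t$ is *acceptable* if $\hat f(y_t)\le\hat f(y)-\tau ht/16$. Index $0$ is acceptable. Testing any other index costs one call to $\hat f$.
- A *window* is a range $[a,b]$ in which $a$ is acceptable and $b$ is not. Its steps are $t=a,\dots,b-1$.
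- A *probe* of step $t$ at $\xi\in[0,1]$ evaluates $g$ at $z=fl(y_t+\xi(y_{t+1}-y_t))$. It is a *hit* if $\|g(z)-g_t\|>r_t/4$. The *$k$-grid* of a window consists of the probes of all its steps at $\xi=1/k,2/k,\dots,1$.

Whenever a check fails, the algorithm stops and *rejects* $g$.

---

**Algorithm 1** Quadratic regularization with an uncertified gradient

**Step 0: Initialization.** Given $x_0,\epsilon,\omega,\sigma_0,\Delta_0$ satisfying (1), set $y=x_0$ and $h=\tau/\sigma_0$. Let $N$ be the least power of two with $Nh\ge32\Delta_0/\tau$. Compute $\hat f(y)$.

**Step 1: Working steps.** Set $y_0=y$. For $t=0,\dots,N-1$, compute $g_t$. If $r_t\le\tau$, check $y_t$ and return it if the check passes. Otherwise set $y_{t+1}=fl(y_t-hg_t/r_t)$.

**Step 2: Acceptance.** If $N$ is acceptable, the stage is *successful*: set $y=y_N$, double $N$ and go to Step 1. Otherwise it is *unsuccessful*: set $[a,b]=[0,N]$, and let $m\ge1$ be the least power of two with $mh\ge32\omega/\tau$.

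**Step 3: Search with the working gradient.** At the first hit in (a) or (b), say at a point $z$ of step $t$, check $y_t$ and $z$ and go to Step 5.

(a) While $b-a>m$, probe the $k$-grid with $k=\lceil\sqrt{N/(b-a)}\rceil$ and then test the index $(a+b)/2$. This index replaces $a$ if it is acceptable, and $b$ otherwise.

(b) Probe the $(N/m)$-grid. The randomized variant also makes $N$ independent probes, with $t$ uniform among the steps of the window and $\xi$ uniform in $[0,1]$.

**Step 4: Audit.** The deterministic variant checks $y_t$ for all $m$ steps of the window. The randomized variant does so for $\lceil75\sqrt m\rceil$ steps, drawn independently and uniformly from the window.

**Step 5: Regularization update.** Halve $h$, double $N$ and go to Step 1.

---

The number $N$ doubles at every stage. The length $\ell=Nh$ doubles after a successful stage and is unchanged after an unsuccessful one. Since $\Delta_0\ge\omega$, one always has $m\le N$.

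## 4 Proof of convergence

AS.1–AS.3 and (1) hold throughout this section.

**Lemma 2.** *At every stage, all evaluation points lie in $\mathcal B$ and*

$$32\Delta_0/\tau\le\ell\le64(\Delta+\Delta_0)/\tau.\tag{4}$$

*Every window $[a,b]$ met in Step 3, with $w=(b-a)h$, satisfies*

$$f(y_a)-f(y_b)<\tau w/8.\tag{5}$$

*Proof.* By (1), $\tau/\sigma_0\le32\Delta_0/\tau$, so (4) holds at the first stage.

Suppose that (4) holds at some stage. The earlier successful stages had lengths $\ell/2,\ell/4,\dots$, and each step moves by at most $1+\theta$ times its nominal length. All points of the stage, probes included, are therefore within $3\ell$ of $x_0$. They lie in $\mathcal B$.

Put $c_t=\hat f(y)-\tau ht/16$. The value $\hat f(y)$ never increases, so $c_t\le\hat f(x_0)\le f(x_0)+\omega$. By (2),

$$t\text{ acceptable}\Rightarrow f(y_t)\le c_t+\omega,\qquad t\text{ not acceptable}\Rightarrow f(y_t)>c_t-\omega.\tag{6}$$

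For the second implication, note that $f(y_t)\le c_t-\omega$ would make (2) applicable and give $\hat f(y_t)\le c_t$.

If the stage is successful, (6) gives $\kappa_{low}\le f(x_0)+2\omega-\tau\ell/16$. The next length then satisfies $2\ell\le32(\Delta+2\omega)/\tau$, so (4) is preserved.

Finally, a window has $w\ge32\omega/\tau$. Hence (6) gives $f(y_a)-f(y_b)<\tau w/16+2\omega\le\tau w/8$. □

Call a point $z$ of the segment $[y_t,y_{t+1}]$ a *bad point of step $t$* if

$$\|\nabla f(z)-g_t\|>r_t/2.$$

The next lemma shows that a window contains many bad points. It requires no bound on $\|\nabla f\|$ and no accuracy of $g$.

**Lemma 3.** *Consider a window met in Step 3, and let $w=(b-a)h$. Draw $t$ uniformly among its steps and $\xi$ uniformly in $[0,1]$. The probability $p$ that $y_t+\xi(y_{t+1}-y_t)$ is a bad point of step $t$ satisfies*

$$p\ge\frac1{25}\min\Big\{1,\sqrt{\frac{\tau}{Lw}}\Big\}.\tag{7}$$

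*Proof.* Let $\gamma:[0,w]\to\mathbb R^n$ be the piecewise linear path through $y_a,\dots,y_b$ that spends time $h$ on each step. Along step $t$, AS.3 gives $\|\gamma'+g_t/r_t\|\le\theta$. In particular $\|\gamma'\|\le2$.

Put $\varphi=f\circ\gamma$ and $\psi=\|\nabla f\circ\gamma\|$. The function $\psi$ is $2L$-Lipschitz. Let $\Gamma$ be its maximum, and let $B=pw$ be the measure of the set of bad times. We may assume $B\le w/17$, since otherwise (7) holds.

At a time that is not bad, $\psi\le3r_t/2$. As $r_t>\tau$,

$$-\varphi'\ge r_t-\frac{r_t}2-\frac{3\theta r_t}2\ge\frac\tau4+\frac\psi8.$$

At a bad time, $-\varphi'\ge-2\Gamma$.

Choose a closed interval of length $17B$ in $[0,w]$ that contains a maximizer of $\psi$. On it, $\psi\ge\Gamma-34LB$, and the times that are not bad have measure at least $16B$. Since $\psi\ge0$, the integral of $\psi/8$ over all times that are not bad is at least $2B(\Gamma-34LB)$. Integrating $-\varphi'$ and using (5),

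$$\frac{\tau w}8>\frac{\tau(w-B)}4+2B(\Gamma-34LB)-2\Gamma B\ge\frac{4\tau w}{17}-68LB^2.$$

Thus $B^2>15\tau w/(9248L)>\tau w/(625L)$, which proves (7). □

Set $h_*=\tau/(16L)$. Below this step length, an unsuccessful stage can only be caused by $g$.

**Lemma 4.** *Suppose that a stage with $h\le h_*$ is unsuccessful. Then $g$ is inaccurate at some point of $\mathcal B$. The deterministic variant rejects $g$ during this stage. Conditionally on the past, the randomized variant does so with probability at least $1-e^{-3}$.*

*Proof.* Every point $z$ of step $t$, rounded or not, is within $2h$ of $y_t$. Therefore

$$\|\nabla f(z)-\nabla f(y_t)\|\le2Lh\le\tau/8<r_t/8.\tag{8}$$

Suppose that Step 3 finds a hit $z$, and put $d=\|g(z)-g_t\|>r_t/4$. If both checks passed, Lemma 1 would give

$$\|\nabla f(z)-\nabla f(y_t)\|\ge d-5\theta r_t-5\theta(r_t+d)=0.95\,d-0.1\,r_t>r_t/8.$$

This contradicts (8), so one of the checks fails and $g$ is rejected.

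Otherwise Step 4 is reached. If the check at $y_t$ passes, Lemma 1 and (8) give $\|\nabla f(z)-g_t\|\le5\theta r_t+r_t/8<r_t/2$ along step $t$. The check therefore fails at every step that has a bad point. Since $\tau/(Lmh)\ge16/m$, Lemma 3 shows that these steps form a fraction at least $1/(25\sqrt m)$ of the window. The deterministic audit finds one. The randomized audit misses all of them with probability at most $e^{-3}$.

In both cases there is a point at which the check fails, and $g$ is inaccurate there by Lemma 1. □

**Lemma 5.** *Suppose that $g$ is accurate on $\mathcal B$, and consider a window met in Step 3. Its $k$-grid contains a hit whenever $k\ge16Lh/\tau$. A random probe is a hit with probability at least the number $p$ of Lemma 3.*

*Proof.* Let $z$ be a probe of step $t$ that is not a hit. Then $\|g(z)\|\le5r_t/4$, and (3) gives

$$\|\nabla f(z)-g_t\|\le r_t/4+5\theta r_t/4<3r_t/8.$$

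No point within $\tau/(8L)$ of $z$ can then be a bad point of step $t$.

Rounding moves a probe by at most $\theta\tau/L$, which proves the second claim. For the first, Lemma 3 provides a bad point. Some grid probe of the same step lies within $(1+\theta)h/k+\theta\tau/L<\tau/(8L)$ of it, and that probe is a hit. □

**Theorem 1.** *Assume AS.1–AS.3 and (1), with $L\ge\sigma_0$.*

*(i) For every $g$, Algorithm 1 stops after $O(K)$ evaluations of all kinds, in expectation for the randomized variant. It either returns a point with $\|\nabla f\|\le\epsilon$, or rejects $g$ at a point of $\mathcal B$ where $g$ is inaccurate.*

*(ii) If $g$ is accurate on $\mathcal B$, both variants return an $\epsilon$-stationary point and evaluate $\hat f$ at most $O(Q_0)$ times. The deterministic variant makes*

$$O(Q_0)\ \text{ if }\ \omega\le\frac{\sigma_0\Delta_0}{32L},\qquad O(Q_0+H_{det})\ \text{ in all cases,}\tag{9}$$

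*certified evaluations. For the randomized variant, their expected number is*

$$O\Big(Q_0+H_{ran}\exp\Big(-\frac{\sigma_0\Delta_0}{25\,\epsilon\sqrt{L\omega}}\Big)\Big).\tag{10}$$

*Proof.* (i) By Lemma 1, a rejection occurs only at a point where $g$ is inaccurate, and a returned point satisfies $\|\nabla f\|\le(1+5\theta)\tau\le\epsilon$.

Let $J$ count the executions of Step 5 that start with $h\le h_*$. By Lemma 4, $J=0$ for the deterministic variant, and also for the randomized one if $g$ is accurate on $\mathcal B$. In general $\Pr(J\ge j)\le e^{-3j}$, so $\mathbb E[2^J]\le2$.

At all times $h>2^{-J-1}h_*$. Together with (4), this gives

$$N=\ell/h\le2^{J+13}K.\tag{11}$$

A stage uses at most $N$ working gradients in Step 1, at most $2N\sum_{i\ge0}2^{-i/2}<7N$ in Step 3(a), and at most $2N$ in Step 3(b). It makes $O(N)$ certified evaluations. Since $N$ doubles at every stage, the total is $O(2^JK)$.

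(ii) No rejection occurs, so an $\epsilon$-stationary point is returned.

*Certified evaluations outside Step 4.* By (4), at most $\log_2(2+2\Delta/\Delta_0)$ stages are successful. By Lemma 4, every unsuccessful stage has $h>h_*$, so there are at most $\Lambda$ of them.

After $i$ bisections, Step 3 probes a $k$-grid with $k\ge2^{i/2}$. Since $16Lh/\tau\le16L/\sigma_0$, Lemma 5 limits each stage to $2\Lambda$ bisections. The total number of calls to $\hat f$ is therefore $O(Q_0)$. Steps 1 and 3 make at most $2\Lambda+1$ checks in all.

*Deterministic audits.* In either variant, the audits with $m=1$ cost $O(\Lambda)$ checks in total. Each value $m\ge2$ occurs in at most one unsuccessful stage, because halving $h$ doubles it. For such a value, the minimality of $m$ and (4) give

$$w=mh<\frac{64\omega}\tau,\qquad \frac Nm=\frac\ell w>\frac{\Delta_0}{2\omega}.\tag{12}$$

By Lemma 5, Step 4 is reached only if $N/m<16Lh/\tau$. This requires

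$$h>\frac{\tau\Delta_0}{32L\omega}.$$

As $h\le\tau/\sigma_0$, this is impossible when $\omega\le\sigma_0\Delta_0/(32L)$. In all cases it implies $m<64\omega/(\tau h)<2^{13}H_{det}$. Summing over the powers of two below this bound proves (9).

*Randomized audits.* Consider a stage with $m\ge2$ that reaches the random probes. Since $w\ge h>h_*$, one has $\sqrt{\tau/(Lw)}<4$. Hence (7) and (12) give

$$p\ge\frac1{100}\sqrt{\frac\tau{Lw}}\ge\frac{\epsilon}{1600\sqrt{L\omega}}.$$

We have $N>m\Delta_0/(2\omega)$ by (12), and $N\ge128\sigma_0\Delta_0/\epsilon^2$ by Step 0. Averaging the two resulting lower bounds on $Np$ yields

$$Np\ge\frac mA+\frac{\sigma_0\Delta_0}{25\,\epsilon\sqrt{L\omega}},\qquad A=6400\,H_{ran}^2.$$

By Lemma 5, Step 4 is reached with conditional probability at most $e^{-Np}$. It then costs at most $76\sqrt m$ checks. With $m$ ranging over powers of two,

$$\sum_m\sqrt m\,e^{-m/A}\le\sum_{m\le A}\sqrt m+\sum_{m>A}\frac A{\sqrt m}\le7\sqrt A.$$

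This proves (10). □

For fixed $L,\Delta,\sigma_0,\Delta_0,\omega$, the second term of (10) tends to zero with $\epsilon$, while $Q_0$ does not depend on $\epsilon$. This gives the bounded count announced in Section 1.

The choice $\Delta_0=\epsilon^2/\sigma_0$ needs no guess of $\Delta$. With an objective error $\omega\le\epsilon^2/L$, which is the order in [1, Lemma 9], it gives $O(L\Delta/\epsilon^2+L/\sigma_0)$ evaluations. If $g$ is accurate, only $O(\Lambda^2+\log(2+\sigma_0\Delta/\epsilon^2))$ of them are certified.

## 5 Multi-Precision Algorithm

Let $g(\cdot,\pi_1),\dots,g(\cdot,\pi_s)$ be gradients computed at increasing precision levels, with $g(\cdot,\pi_s)=G$. Nothing is assumed about the levels below $\pi_s$.

---

**Algorithm 2** Multi-precision algorithm

For $j=1,\dots,s$, run the deterministic variant of Algorithm 1 from $x_0$ with $g=g(\cdot,\pi_j)$. Stop as soon as a run returns a point.

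---

**Theorem 2.** *Assume AS.1–AS.3 and (1), with $L\ge\sigma_0$. Let $j_*$ be the first level that is accurate on $\mathcal B$. Algorithm 2 returns an $\epsilon$-stationary point after $O(j_*K)$ evaluations, and uses no working gradient above level $j_*$. The number of checks and calls to $\hat f$ obeys (9) at level $j_*$. At each lower level it is*

$$O\big(\Lambda\log(2K)+L\omega/\epsilon^2\big).$$

*Proof.* The level $j_*$ exists by AS.2, and it cannot be rejected. All claims except the last follow from Theorem 1.

At any level $J=0$. By (11), there are $O(\log(2K))$ stages, and at most $\Lambda+1$ of them are unsuccessful. Each unsuccessful stage makes at most $\log_2N$ bisections, followed by at most $\max\{2,m\}$ checks. The values $m\ge2$ are distinct powers of two. They satisfy $m<64\omega/(\tau h)$ with $h>h_*/2$, so their sum is $O(L\omega/\epsilon^2)$. □

## 6 Proof of optimality

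The lower bounds hold already for $n=1$ and $x_0=0$, with exact arithmetic and $G=f'$. Fix $\epsilon,\omega,\sigma_0,\Delta_0$ satisfying (1). An *instance* consists of a function $f$ satisfying AS.1 with some $L\ge\sigma_0$, a map $\hat f$ with $|\hat f-f|\le\omega$, and an arbitrary map $g$.

An algorithm may call $g$, $G$ and $\hat f$ at any points. For $C\ge1$, call it *$C$-robust* if on every instance:

- it makes at most $CK$ calls in expectation;
- with probability at least $7/8$, it returns an $\epsilon$-stationary point or correctly states that $g$ is inaccurate somewhere.

By Theorem 1, both variants of Algorithm 1 are $C$-robust for an absolute constant $C$.

**Theorem 3.** *Let $L\ge\sigma_0$, and consider a $C$-robust algorithm.*

*(i) Suppose that the algorithm is deterministic and that $\sigma_0<L\omega/(16C\Delta_0)$. There is an instance with Lipschitz constant $L$, $\Delta\le\omega$ and $g=f'$ on which it makes at least $H_{det}/(64C)$ certified evaluations.*

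*(ii) Suppose that $\sigma_0\le\epsilon\sqrt{L\omega}/(256C\Delta_0)$. The algorithm may be randomized. There is such an instance on which it makes at least $H_{ran}/(512\sqrt C)-1$ certified evaluations in expectation.*

*Proof.* All the instances below have $f(0)=0$, $|f|\le\omega$ and $\hat f\equiv0$. Such an instance with Lipschitz constant $M$ has $K\le2M\Delta_0/\epsilon^2$.

The *null run* is the run in which every call to $g$ or $G$ is answered by $-2\epsilon$, and every call to $\hat f$ by $0$. We compare it with two instances. One has an exact $g$ and Lipschitz constant $L$. The other has a wrong $g$ and a constant $L'$ for which the algorithm must stop early.

(i) For a finite set $S$ and $M>0$, define $f_{S,M}$ by $f_{S,M}(0)=0$ and

$$f_{S,M}'(x)=-\max\{0,\ 2\epsilon-M\operatorname{dist}(x,S)\}.$$

This derivative is $M$-Lipschitz and equals $-2\epsilon$ on $S$. Moreover $|f_{S,M}|\le4\epsilon^2|S|/M$.

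The hypothesis and (1) give $L\omega>16\epsilon^2$. Hence

$$T=\lfloor L\omega/(4\epsilon^2)\rfloor-1\ge L\omega/(8\epsilon^2).$$

Let $S$ contain the points of the first $T$ calls of the null run, and its output point if it returns one within $T$ calls. Then $|f_{S,L}|\le\omega$. On the instance $f=f_{S,L}$, $g=f'$, these calls receive the null answers.

If the null run stopped within $T$ calls, its answer would be wrong on this instance. So it makes at least $T$ calls. Let $q$ of the first $T$ be certified. The algorithm makes these $q$ calls on the instance, and it remains to bound $q$ from below.

Let $S'$ be the set of points of those $q$ calls, and let $L'=\max\{\sigma_0,4q\epsilon^2/\omega\}$. The instance $f=f_{S',L'}$, $g\equiv-2\epsilon$ satisfies $|f|\le\omega$ and also gives the null answers to the first $T$ calls. Robustness yields $T\le2CL'\Delta_0/\epsilon^2$, so

$$L'\ge\frac{L\omega}{16C\Delta_0}>\sigma_0.$$

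It follows that $q=L'\omega/(4\epsilon^2)\ge H_{det}/(64C)$.

(ii) Put $P=\omega/(2\epsilon)$ and $\rho(M)=4\epsilon/\sqrt{M\omega}$. For $\rho(M)\le1$ and $\zeta\in[0,P)$, define $f_{\zeta,M}$ by $f_{\zeta,M}(0)=0$ and

$$f_{\zeta,M}'(x)=-2\epsilon+\max\{0,\ \sqrt{M\omega}-M\operatorname{dist}(x,\zeta+P\mathbb Z)\}.$$

This derivative is $M$-Lipschitz. Each triangular peak has width $\rho(M)P$ and area $\omega=2\epsilon P$, so $f_{\zeta,M}$ is $P$-periodic. Since its derivative is at least $-2\epsilon$, we get $|f_{\zeta,M}|\le\omega$.

Draw $\zeta$ uniformly, independently of the algorithm's random seed. At any fixed point, $f'_{\zeta,M}\ne-2\epsilon$ with probability $\rho(M)$.

The hypothesis and (1) give $\sqrt{L\omega}\ge256\epsilon$. Set

$$T=\Big\lfloor\frac1{2\rho(L)}\Big\rfloor\ge\frac{\sqrt{L\omega}}{16\epsilon},\qquad L'=\frac{\epsilon\sqrt{L\omega}}{256C\Delta_0}\ge\sigma_0,\qquad q=\frac1{2\rho(L')}=\frac{H_{ran}}{128\sqrt C}.$$

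If $q<1/2$, the claim is trivial. We may therefore assume $\rho(L')\le1$. Divide the seeds into three events according to the null run:

- $E_1$: it stops after fewer than $T$ calls;
- $E_2$: it makes at least $T$ calls, and at most $q$ of the first $T$ are certified;
- $E_3$: it makes at least $T$ calls, and more than $q$ of the first $T$ are certified.

First take $f=f_{\zeta,L}$ and $g=f'$. For a seed in $E_1$, the calls and the output involve at most $T$ points. With probability at least $1-T\rho(L)\ge1/2$, the derivative is $-2\epsilon$ at all of them, and the answer is then wrong. Hence $\Pr(E_1)\le1/4$.

Next take $f=f_{\zeta,L'}$ and $g\equiv-2\epsilon$. For a seed in $E_2$, the first $T$ calls receive the null answers with probability at least $1-q\rho(L')=1/2$. Robustness gives

$$\frac T2\Pr(E_2)\le\frac{2CL'\Delta_0}{\epsilon^2}=\frac{\sqrt{L\omega}}{128\epsilon}\le\frac T8.$$

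Thus $\Pr(E_2)\le1/4$, and so $\Pr(E_3)\ge1/2$.

Return to $f=f_{\zeta,L}$ and $g=f'$. For a seed in $E_3$, the first $T$ calls receive the null answers with probability at least $1/2$. The expected number of certified evaluations, averaged over $\zeta$, is therefore at least $q/4$. Some value of $\zeta$ attains this bound. □

**Corollary 1.** *Let $\sigma_0=\epsilon^2/\Delta_0$, $\omega\le\Delta_0$ and $L\ge\sigma_0$. Fix a sufficiently large absolute constant $C$. Consider the instances with Lipschitz constant $L$, $\Delta\le\Delta_0$ and an accurate $g$. Let $Q^*$ be the least worst-case expected number of certified evaluations that a $C$-robust algorithm can achieve on them. There are absolute constants $c_1,c_2>0$ such that*

$$c_1H-1\le Q^*\le c_2\big(H+\log^2(2L\Delta_0/\epsilon^2)\big),$$

*where $H=H_{det}$ for deterministic algorithms and $H=H_{ran}$ for randomized ones.*

*Proof.* The upper bound is Theorem 1. The lower bound is Theorem 3 whenever its hypothesis holds. If the hypothesis of (i) fails, then $H_{det}\le L\omega/\epsilon^2\le16C$. If that of (ii) fails, then $H_{ran}\le(L\omega/\epsilon^2)^{1/4}\le16\sqrt C$. In both cases the lower bound is trivial for small enough $c_1$. □

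In the setting of Corollary 1, fix $L$ and $\Delta_0$, and let $\omega=\epsilon^\alpha$ with $\alpha>0$. As $\epsilon\to0$, polylogarithmically many certified evaluations suffice exactly when $\alpha\ge1$ for deterministic algorithms, and exactly when $\alpha\ge2/3$ for randomized ones. We do not claim that the additive logarithmic term is optimal, nor that the bound of Theorem 2 for the levels below $j_*$ is.
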